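# Optimal Stable Spectral Signatures for Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how informative a spectral node signature can be when it is required to be stable, and we determine the answer up to an absolute constant for every pair of nodes in every pair of graphs. We introduce an explicit signature with values in a Hilbert space. The distance between two such signatures is exactly the value of the least-squares relaxation of graph matching with one correspondence fixed. The signature is 1-Lipschitz in the Laplacian, with no assumption on eigengaps. No comparison of local spectral information that is stable under real-valued edge perturbations exceeds it by more than the factor $\pi/\sqrt2$, and the same holds for compatibility terms of every order. A version for graphs of fixed size embeds symmetric matrices with a marked vector, modulo orthogonal equivalence, into Hilbert space with distortion less than 6 in every dimension. Finally, at noise level $\epsilon$ the best signature carries $\Theta(\epsilon^{-2})$ bits, whereas every stable linear filter carries $O(\epsilon^{-1})$.

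## 1. Introduction

Approximate graph matching is usually driven by compatibility terms, which score a proposed correspondence between two nodes or two pairs of nodes. A useful term has to be small when one graph is a slight perturbation of the other, and large otherwise. Terms built from the graph Laplacian, such as the heat kernel signature (HKS) [2] and the wave kernel signature (WKS) [3], are standard choices.

Hu, Rustamov and Guibas [1] placed these constructions in one family, the Laplacian Family Signatures (LFS), indexed by a linear filter. They bounded the change of an LFS under perturbation, observed that stability and informativeness pull the filter in opposite directions, and tuned the filter by minimizing a relaxation of their bound. They also noted that informativeness is hard to define for general graphs. This leaves the underlying question open: among all stable ways of comparing spectral information, is there a most informative one, and what is it?

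The goal of this paper is to answer that question. We call one stable term more informative than another if it is larger, and we let all functions of the spectral data compete. The natural benchmark is then the smallest perturbation that turns the data of one node into the data of the other. Computing this benchmark is a nonconvex problem over orthogonal matrices, and there is no evident reason for it to resemble a distance between signatures. We prove that it is one, up to the factor $\pi/\sqrt2<2.23$, and we write the signature down.

The result has several consequences. First, the bounds are two-sided, and they depend on neither the size of the graph nor its eigengaps. Second, they cover second and higher order terms with the same constant. Third, the first order version extends to signatures tuned to a graph, and gives the noise tolerance of node-by-node spectral matching on every graph up to the same factor. Fourth, the optimal signature is necessarily nonlinear: linear filters lose an unbounded factor.

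Section 2 reviews earlier work. Section 3 treats first order terms and Section 4 higher order terms. Section 5 applies the results to matching, and Section 6 gives examples. Proofs are in the supplementary material at the end.

## 2. Related Work

Sun et al. [2] proved that the HKS determines a manifold with simple spectrum. Litman and Bronstein [4] learned filters from training data. Hu et al. [1] proved a stability bound for smooth filters that depends on the eigengap. Yacoubou Djima and Yim [5] used the whole local spectral measure as a signature, and bounded its change in the Wasserstein distance $W_1$ by $n$ times the operator norm of the perturbation. The commutator inequality for Lipschitz functions [6] improves this to the Frobenius norm. Huang et al. [7] constructed stable and expressive positional encodings, and Gama et al. [8] argued that nonlinearities ease the conflict between stability and discrimination. These stability estimates are upper bounds. Our metric satisfies the Frobenius bound, dominates $W_1$, can be arbitrarily larger than $W_1$, and has a matching converse.

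For eigenvalues alone, the optimal signature is the sorted spectrum, by the Hoffman–Wielandt theorem [9]. Cahill et al. [10] and Blum-Smith et al. [11] studied low-distortion embeddings of orbit spaces in general. Each such space has finite Euclidean distortion (see [11]). To our knowledge, no dimension-free bound was known for a symmetric matrix with a marked vector.

Relaxations that minimize $\|XL-L'X\|$ go back to Umeyama [12]. Aflalo et al. [13] and Fan et al. [14] analyzed least-squares versions, and Bento and Ioannidis [15] showed that several relaxations define metrics. We show that the relaxation with fixed correspondences is a Euclidean distance.

Several of our techniques come from elsewhere. The form of the signature, and the series that computes its inner products, follow continuous matrix product states [16] and the overlap formula of Gammelmark and Mølmer [17]. The doubling in Supplement B is a variant of the Halmos dilation [18]. The dyadic decomposition in Supplement C follows the usual proof of the Weyl–von Neumann theorem. The interpolation in Supplement D is analogous to Peyre's comparison of $W_2$ with a negative Sobolev norm [19].

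## 3. First Order Compatibility

In this section we define stable spectral terms and introduce our signature. We then show that it is optimal and measure its advantage over linear filters.

### 3.1 Stable Spectral Terms

Edge weights are real numbers unless we say otherwise, so a Laplacian is any symmetric matrix with zero row sums. Negative weights appear as soon as Gaussian noise is added to a graph. We write $\|\cdot\|$ for the Euclidean, Frobenius and Hilbert space norms, and set
$$\kappa=\pi/\sqrt2 .$$

Let $M$ be a symmetric matrix with orthonormal eigenpairs $(\lambda_l,\phi_l)$, and let $v$ be a unit vector. The *spectral measure* of $(M,v)$ is
$$\mu_{M,v}=\sum_l\langle\phi_l,v\rangle^2\,\delta_{\lambda_l}.$$
For a Laplacian $L$ and a node $i$ we write $\mu_{L,i}=\mu_{L,e_i}$. The LFS with filter $h$ is $s_i(t)=\int h(t;\lambda)\,d\mu_{L,i}(\lambda)$. Thus $\mu_{L,i}$ is exactly what the whole family knows about node $i$.

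**Definition 1.** A *spectral term* is any nonnegative function $\rho(\mu,\nu)$ of two spectral measures. It is *stable* if
$$\rho(\mu_{L,i},\mu_{L',i})\le\|L-L'\|$$
for all Laplacians $L,L'$ on a common node set and all nodes $i$. It is an *LFS term* if $\rho(\mu,\nu)$ is the norm of $\int h(\cdot\,;\lambda)\,d(\mu-\nu)(\lambda)$, for some filter $h$ and some norm on functions of $t$.

The constant 1 is only a normalization. We do not ask a spectral term to be symmetric or to satisfy the triangle inequality. The hypothesis on the perturbation in [1, Theorem 1] implies $\|L-L'\|\le\epsilon$, so we measure noise in the same way.

### 3.2 The Iterated Heat Signature

In an orthonormal basis that begins with $v$, write
$$M=\begin{pmatrix}\alpha&b^\top\\ b&C\end{pmatrix},\qquad S=C^2+bb^\top. \tag{1}$$
For a node of a graph, $\alpha$ is its degree and $-b$ lists its edge weights. The matrices $C$ and $S$ are $L$ and $L^2$ with that node's row and column deleted.

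**Definition 2.** The *iterated heat signature* of $(M,v)$ is $\Phi(M,v)=(\alpha,\Phi_0,\Phi_1,\dots)$, where
$$\Phi_p(t_0,\dots,t_p)=2^{(p+1)/2}\;b^\top e^{-t_0S}\,C\,e^{-t_1S}\,C\cdots C\,e^{-t_pS}\,b,\qquad t_0,\dots,t_p\ge0 .$$

A signal leaves the node along its edges and diffuses under $S$. It is multiplied by $C$ at $p$ moments, and is then read back at the node. There are no parameters to choose. We regard $\Phi$ as an element of the Hilbert space $\mathbb R\oplus\bigoplus_{p\ge0}L^2(\mathbb R_+^{p+1})$, which is the same for graphs of all sizes.

**Theorem 1.** *We have $\|\Phi(M,v)\|=\|Mv\|$. For any two pairs $(M,v)$ and $(M',v')$, possibly of different dimensions,*
$$\|\Phi(M,v)-\Phi(M',v')\|=\min\big\{\|XM-M'X\|:\ Xv=v',\ X^\top v'=v\big\}. \tag{2}$$
*The signature depends only on the spectral measure, and it determines that measure. Hence (2) defines a metric $d(\mu,\nu)$ on spectral measures, and $d$ is a stable spectral term.*

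The right side of (2) is the least-squares relaxation of graph matching with one correspondence fixed. In eigenbases it becomes
$$d(\mu,\nu)^2=\min_\omega\ \sum_{x,y}\frac{(x-y)^2\,\omega(x,y)^2}{\mu(x)\,\nu(y)} . \tag{3}$$
Here $x$ and $y$ run over the atoms of $\mu$ and $\nu$, and $\omega$ runs over real arrays, of any sign, with marginals $\mu$ and $\nu$. So $d^2$ is the energy of an electrical flow from $\mu$ to $\nu$. For graphs with $n$ and $n'$ nodes, it is found by solving one linear system in at most $n+n'$ unknowns. The infinite-dimensional vector $\Phi$ never has to be formed.

### 3.3 General Optimality Result

Let $\Delta(\mu,\nu)$ be the infimum of $\|L-L'\|$ over all Laplacians $L,L'$ on a common node set and all nodes $i$ such that $\mu_{L,i}=\mu$ and $\mu_{L',i}=\nu$. By definition, $\Delta$ is the largest stable spectral term. Our main result identifies it.

**Theorem 2.** *For the spectral measures $\mu,\nu$ of any two nodes in any two graphs,*
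$$d(\mu,\nu)\le\Delta(\mu,\nu)\le\kappa\,d(\mu,\nu).$$
*Consequently, every stable spectral term satisfies $\rho\le\kappa d$.*

The comparison holds pair by pair. If any stable procedure, however it was designed or learned, separates two spectral measures by a margin $m$, then $\Phi$ separates them by at least $m/\kappa$.

### 3.4 Stability versus Informativeness

We can now quantify the conflict described in [1]. Consider nodes of graphs with nonnegative weights and weighted degrees at most 1. Let $\mathcal N_\rho(\epsilon)$ be the largest number of such nodes that are pairwise separated by at least $\epsilon$ under $\rho$. Its logarithm counts the bits that $\rho$ retains at noise level $\epsilon$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that for $0<\epsilon\le1/10$:*

*(a) $\log\mathcal N_d(\epsilon)\ge c_1\epsilon^{-2}$.*

*(b) $\log\mathcal N_\rho(\epsilon)\le c_2\epsilon^{-2}$ for every stable spectral term $\rho$.*

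*(c) If an LFS term $\rho$ is stable on graphs with nonnegative weights, then $\rho\le W_1$ on such graphs, and $\log\mathcal N_\rho(\epsilon)\le c_2\epsilon^{-1}$.*

Thus no choice of filter, and no number of filters, closes the gap between the LFS and the optimum.

### 3.5 Signatures Tuned to a Graph

A tuned signature, such as the adaptive LFS of [1], may also use the size of the graph and its full list of eigenvalues. Fix $n\ge2$. The *spectral data* of a node are its spectral measure together with the eigenvalues of the Laplacian, counted with multiplicity.

For Laplacians $L,L'$ on $n$ nodes, let $D(L,i;L',a)$ be the least value of $\|\hat L-L\|$ over Laplacians $\hat L$ on the same $n$ nodes for which $(\hat L,i)$ has the spectral data of $(L',a)$. This is the largest stable function of two sets of spectral data.

Let $M,M'$ be the restrictions of $L,L'$ to $\mathbf 1^\perp$. Let $v_i$ be the normalized projection of $e_i$ onto $\mathbf 1^\perp$, and let $\lambda(M)$ be the sorted list of eigenvalues. Put
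$$\bar d(L,i;L',a)=\|\Phi(M,v_i)-\Phi(M',v_a)\|,\qquad \delta=\|\lambda(M)-\lambda(M')\|.$$

**Theorem 4.** *We have*
$$\max(\bar d,\delta)\le D\le\kappa\,\bar d+(\kappa+1)\,\delta .$$
*In particular, $\bar d\le D\le\kappa\bar d$ for two nodes of one graph. In general, the signature $\Psi(L,i)=2^{-1/2}\big(\Phi(M,v_i),\lambda(M)\big)$ satisfies*
$$\|\Psi(L,i)-\Psi(L',a)\|\le D(L,i;L',a)\le6\,\|\Psi(L,i)-\Psi(L',a)\|.$$

This is a Hoffman–Wielandt theorem for a matrix with a marked vector. It shows that symmetric matrices, modulo conjugation by the orthogonal maps fixing one vector, embed into Hilbert space with dimension-free distortion. It also shows that tuning cannot improve on the single signature $\Psi$ by more than a constant.

Negative weights can be avoided here in two situations. If all $\binom n2$ weights of $L$ are at least $D/\sqrt2$, then the minimizer $\hat L$ has nonnegative weights. Also, adding a constant to all weights of both graphs shifts $M$ and $M'$ by the same multiple of the identity. Hence a term that is invariant under this shift, and stable on nonnegative weights, is still at most $D$. Filters of the form $h(|t-\lambda|)$, compared in $L^1(\mathbb R)$, have this invariance.

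## 4. Second and Higher Order Compatibility

A term of order $k$ compares distinct nodes $i_1,\dots,i_k$ of one graph with distinct nodes $a_1,\dots,a_k$ of another. We replace $v$ by the matrix $V=(e_{i_1},\dots,e_{i_k})$, or by any matrix with $k$ orthonormal columns. The spectral measure becomes matrix-valued:
$$\mu_{M,V}=\sum_lV^\top\phi_l\phi_l^\top V\,\delta_{\lambda_l}.$$
For $k=2$ it contains the edge weight and the heat kernel $k_t(i,j)$ at all times. Spectral terms, stability and $\Delta$ are defined as before. In (1), $\alpha$ is now $k\times k$ and $b$ has $k$ columns, and Definition 2 gives matrix-valued functions.

**Theorem 5.** *Theorems 1 and 2 hold for every order $k$, with $V$ in place of $v$ and with the same constants. Moreover, if $f$ is $\ell$-Lipschitz on the union of the two spectra, then*
$$\|V^\top f(M)V-V'^\top f(M')V'\|\le\ell\,d(\mu_{M,V},\mu_{M',V'}). \tag{4}$$

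For $k=1$, (4) gives $W_1\le d$. For $k=2$ and nonnegative weights, it gives
$$|A_{ij}-A'_{ab}|\le d/\sqrt2,\qquad |k_t(i,j)-k'_t(a,b)|\le t\,d/\sqrt2\quad\text{for all }t>0,$$
where $A,A'$ are the adjacency matrices. So one stable term dominates both the adjacency distance and the pairwise heat kernel distance of [1], the latter at every time after normalizing by $t$.

Fixing more correspondences can only increase (2). When all nodes are fixed, (2) is the Laplacian matching cost itself. The terms of orders $1,2,\dots,n$ therefore form a hierarchy of Euclidean distances that increases to the exact cost.

## 5. Matching Scheme

The terms of orders one and two can be placed in the compatibility matrix of the usual integer quadratic program. For matching by node signatures alone, we can determine how much noise is tolerable.

Fix a Laplacian $L$ and let $\gamma=\min_{i\ne j}\bar d(L,i;L,j)$. We observe a relabeled copy of a Laplacian $L'$ with $\|L'-L\|\le\epsilon$.

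**Corollary 6.** *If $\epsilon<\gamma/2$, then the unique $\bar d$-nearest node of $L$ to each observed node is its true partner. If $\epsilon\ge\kappa\gamma/2$, then no rule that identifies an observed node from its own spectral data is correct for all such $L'$, even if the rule is designed for $L$.*

In the first case the Hungarian algorithm with costs $\bar d$ returns the true matching. The number $\gamma$ is computed from the source graph alone. It certifies a noise tolerance within the factor $\kappa$ of the best possible for that graph.

## 6. Examples

### 6.1 A Weak Edge

Let $M$ be symmetric, with nonpositive off-diagonal entries and row sums $r_l\ge0$. Add $m$ new nodes, and join node $l$ to each of them with weight $r_l/m$. The result is a Laplacian with nonnegative weights, within $O(m^{-1/2})$ of $M\oplus0$. By stability, its signatures at the original nodes converge to those of $M$. We call this *grounding* $M$.

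For $0<\beta\le1/2$, compare the first nodes of
$$M=\begin{pmatrix}\beta&-\beta\\-\beta&1\end{pmatrix},\qquad M'=(\beta).$$
After grounding, these are a node with one weak edge and a node with the same degree spread over many edges. Formula (2) gives $d=\beta$. The smaller eigenvalue $\lambda_-\le\beta$ of $M$ satisfies $(\beta-\lambda_-)(1-\lambda_-)=\beta^2$. Both measures have mean $\beta$, so $W_1\le2(\beta-\lambda_-)\le4\beta^2$. Thus $\Phi$ detects the edge at first order, while every stable LFS detects it at second order at best.

### 6.2 An Edge and a Star

Compare an endpoint of a single edge of weight 1 with the center of a star with $m$ edges of weight $1/m$. Taking $X=v'v^\top$ in (2) gives $d^2\le1+1/m$. The variance of a spectral measure is $\|b\|^2$, which equals $1$ and $1/m$ in the two cases. Hence $\Delta\ge\sqrt2\,(1-m^{-1/2})$. The constant $\kappa$ in Theorem 2 therefore cannot be replaced by anything below $\sqrt2$.

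## 7. Conclusion

We have shown that the search for a stable and informative spectral signature has an explicit solution, optimal up to an absolute constant for every input and every order. It coincides with a convex relaxation of the matching problem, and it retains quadratically more bits than any linear filter.

Several questions remain. The best constant in Theorem 2 lies between $\sqrt2$ and $\pi/\sqrt2$. Our optimality proof for $k\ge2$ enlarges the graphs, and we have not proved an analogue of Theorem 4 for those orders. The converse bounds use negative weights, apart from the cases noted in Section 3.5. Finally, our results concern worst-case perturbations. We have not analyzed random noise or tested the signature on image data.

## References

[1] N. Hu, R. M. Rustamov, L. Guibas. Stable and informative spectral signatures for graph matching. CVPR, 2014. arXiv:1304.1572.

[2] J. Sun, M. Ovsjanikov, L. Guibas. A concise and provably informative multi-scale signature based on heat diffusion. Comput. Graph. Forum, 2009.

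[3] M. Aubry, U. Schlickewei, D. Cremers. The wave kernel signature: a quantum mechanical approach to shape analysis. ICCV Workshops, 2011.

[4] R. Litman, A. M. Bronstein. Learning spectral descriptors for deformable shape correspondence. IEEE TPAMI, 2014.

[5] K. Yacoubou Djima, K. M. Yim. Power spectrum signatures of graphs. arXiv:2503.09660.

[6] F. Kittaneh. On Lipschitz functions of normal operators. Proc. AMS, 1985.

[7] Y. Huang et al. On the stability of expressive positional encodings for graphs. ICLR, 2024.

[8] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. IEEE Trans. Signal Process., 2020.

[9] A. J. Hoffman, H. W. Wielandt. The variation of the spectrum of a normal matrix. Duke Math. J., 1953.

[10] J. Cahill, J. W. Iverson, D. G. Mixon. Towards a bilipschitz invariant theory. Appl. Comput. Harmon. Anal., 2024.

[11] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.

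[12] S. Umeyama. An eigendecomposition approach to weighted graph matching problems. IEEE TPAMI, 1988.

[13] Y. Aflalo, A. Bronstein, R. Kimmel. On convex relaxation of graph isomorphism. PNAS, 2015.

[14] Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations I. arXiv:1907.08880.

[15] J. Bento, S. Ioannidis. A family of tractable graph distances. SDM, 2018.

[16] F. Verstraete, J. I. Cirac. Continuous matrix product states for quantum fields. Phys. Rev. Lett., 2010.

[17] S. Gammelmark, K. Mølmer. Fisher information and the quantum Cramér–Rao sensitivity limit of continuous measurements. Phys. Rev. Lett., 2014.

[18] P. R. Halmos. Normal dilations and extensions of operators. Summa Brasil. Math., 1950.

[19] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM COCV, 2018.

## Supplementary Material

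Supplements A and B treat every order $k$, so together they also prove Theorem 5. We write $[K,H]=KH-HK$.

### A. Proof of Theorem 1 and of (3) and (4)

**Block form.** In the bases used in (1), the constraints $XV=V'$ and $X^\top V'=V$ say that $X=I_k\oplus T$ with $T$ arbitrary. The squared objective in (2) is
$$F(T)=\|\alpha-\alpha'\|^2+\|Tb-b'\|^2+\|T^\top b'-b\|^2+\|TC-C'T\|^2. \tag{5}$$

**Reduction.** Let $\mathcal K$ be the span of the columns of $b,Cb,C^2b,\dots$, and let $P$ be the orthogonal projection onto it. Define $\mathcal K'$ and $P'$ likewise. The space $\mathcal K$ is invariant under $C$ and $S$, so restricting to it changes neither $\Phi$ nor the spectral measure. Replacing $T$ by $P'TP$ multiplies the last three residuals in (5) by projections, so it does not increase $F$.

We may therefore assume that $\mathcal K$ and $\mathcal K'$ are the whole spaces on which $C$ and $C'$ act. If one of them is zero, the corresponding terms below vanish. Now $S$ is positive definite, because $Sx=0$ gives $Cx=0$ and $b^\top x=0$, and hence $x\perp\mathcal K$. So each $\Phi_p$ decays exponentially and is square integrable.

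**The minimum.** Define self-adjoint operators on matrices by
$$\mathcal ST=S'T+TS,\qquad \mathcal CT=2\,C'TC.$$
Expanding the squares gives
$$\langle T,(\mathcal S\mp\mathcal C)T\rangle=\|TC\mp C'T\|^2+\|Tb\|^2+\|T^\top b'\|^2 .$$
If this is zero, then $TC^jb=(\pm C')^jTb=0$ for all $j$, so $T=0$. Hence both $\mathcal S-\mathcal C$ and $\mathcal S+\mathcal C$ are positive definite. With $Y=b'b^\top$, (5) reads
$$F(T)=\|\alpha-\alpha'\|^2+\|b\|^2+\|b'\|^2-4\langle T,Y\rangle+\langle T,(\mathcal S-\mathcal C)T\rangle .$$
Therefore
$$\min F=\|\alpha-\alpha'\|^2+\|b\|^2+\|b'\|^2-4\langle Y,(\mathcal S-\mathcal C)^{-1}Y\rangle. \tag{6}$$

**The series.** Since $\mathcal S\pm\mathcal C$ are positive definite, $\mathcal S^{-1/2}\mathcal C\mathcal S^{-1/2}$ has operator norm less than 1. Thus
$$(\mathcal S-\mathcal C)^{-1}=\sum_{p\ge0}(\mathcal S^{-1}\mathcal C)^p\mathcal S^{-1},\qquad \mathcal S^{-1}T=\int_0^\infty e^{-tS'}Te^{-tS}\,dt .$$
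Put $G_p=e^{-t_0S}C\cdots Ce^{-t_pS}$, and define $G'_p$ likewise. Then
$$(\mathcal S^{-1}\mathcal C)^p\mathcal S^{-1}Y=2^p\int_{\mathbb R_+^{p+1}}G'_p\,Y\,G_p^\top\,dt,\qquad \langle Y,G'_pYG_p^\top\rangle=\langle b^\top G_pb,\ b'^\top G'_pb'\rangle .$$
Summing over $p$ yields
$$\sum_{p\ge0}\langle\Phi_p,\Phi'_p\rangle=2\langle Y,(\mathcal S-\mathcal C)^{-1}Y\rangle. \tag{7}$$

When the two pairs coincide, $(\mathcal S-\mathcal C)I=2bb^\top=2Y$. Then (7) gives $\sum_p\|\Phi_p\|^2=\langle bb^\top,I\rangle=\|b\|^2$, and so $\|\Phi\|^2=\|\alpha\|^2+\|b\|^2=\|MV\|^2$. Substituting this and (7) into (6) gives $\min F=\|\Phi-\Phi'\|^2$, which is (2).

**Consequences.** After the reduction, the columns of the matrices $M^jV$ span the whole space. If the two spectral measures agree, the map $M^jVc\mapsto M'^jV'c$ preserves inner products. It extends to an orthogonal $X$ with $XV=V'$ and $XM=M'X$, so $\Phi=\Phi'$ by (2).

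For any feasible $X$ and any function $f$,
$$V^\top f(M)V-V'^\top f(M')V'=V'^\top\big(Xf(M)-f(M')X\big)V .$$
In eigenbases, the entries of $Xf(M)-f(M')X$ are $(f(\lambda_l)-f(\lambda'_j))X_{jl}$. This proves (4). It also shows that $\Phi=\Phi'$ forces the spectral measures to agree. Stability follows by taking $X=I$ in (2).

Finally, let $k=1$. The reduced $M$ is diagonal in an eigenbasis, with the atoms $x$ of $\mu$ as its entries, and we may take $v=(\sqrt{\mu(x)})_x$. The substitution $\omega(x,y)=\sqrt{\mu(x)\nu(y)}\,X_{yx}$ turns (2) into (3). ∎

### B. Proof of Theorem 2

We use the following observation here and in Supplement D. Let $H$ be symmetric, let $K(s)$ be skew-symmetric, and let $\dot U=KU$ with $U(0)=I$. Then $U$ is orthogonal and $\frac{d}{ds}U^\top HU=-U^\top[K,H]U$. Hence
$$\|U(\tau)^\top HU(\tau)-H\|\le\int_0^\tau\|[K(s),H]\|\,ds. \tag{8}$$

The inequality $d\le\Delta$ is the stability of $d$. For the other inequality, let $\mu,\nu$ come from nodes $i_1,\dots,i_k$ of $L$ and $a_1,\dots,a_k$ of $L'$. Let the sizes be $n$ and $n'$, and let $X$ attain the minimum in (2). Put
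$$H=L\oplus L',\qquad K=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad U=e^{\pi K/2}.$$
Regard both sets of nodes as nodes of the disjoint union. The constraints on $X$ give $Ke_{i_p}=e_{a_p}$ and $Ke_{a_p}=-e_{i_p}$, so $Ue_{i_p}=e_{a_p}$. The nonzero blocks of $[K,H]$ are $XL-L'X$ and its transpose. By (8),
$$\|U^\top HU-H\|\le\frac\pi2\,\sqrt2\,d=\kappa d .$$

It remains to restore zero row sums. Add isolated nodes to reach $m$ nodes, and put $H_m=H\oplus0$, $U_m=U\oplus I$ and $y=U_m\mathbf 1$. Then $\|y\|=\|\mathbf 1\|$ and $\|y-\mathbf 1\|\le2\sqrt{n+n'}$. Also $y_{a_p}=\langle U_m\mathbf 1,U_me_{i_p}\rangle=1$.

Set the coordinates $a_1,\dots,a_k$ of $y$ and of $\mathbf 1$ to zero. The two resulting vectors have norm $\sqrt{m-k}$. Let $R$ be the planar rotation taking the first to the second, or the identity if they coincide. Then
$$Ry=\mathbf 1,\qquad Re_{a_p}=e_{a_p},\qquad \|R-I\|_{\rm op}\le2\sqrt{(n+n')/(m-k)} .$$

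The orthogonal matrix $Q=RU_m$ fixes $\mathbf 1$ and sends $e_{i_p}$ to $e_{a_p}$. So $H_m$ and $Q^\top H_mQ$ are Laplacians, and their spectral measures at $i_1,\dots,i_k$ are $\mu$ and $\nu$ respectively. Therefore
$$\Delta(\mu,\nu)\le\|Q^\top H_mQ-H_m\|\le\kappa d+2\|R-I\|_{\rm op}\|H\| .$$
Letting $m\to\infty$ completes the proof. ∎

### C. Proof of Theorem 3

All the graphs concerned have their spectra in $[0,2]$.

**Part (a).** Let $N=\lfloor1/(49\epsilon^2)\rfloor\ge2$. For $E\subseteq\{1,\dots,N\}$, let $M_E$ have the form (1) with
$$\alpha=|E|/N,\qquad b=-\mathbf 1_E/N,\qquad C=\operatorname{diag}(1,2,\dots,N)/N .$$
Compare $M_E$ with $M_{E'}$, and take $l\in E'\setminus E$. Row $l$ of $Tb-b'$ and row $l$ of $TC-CT$ together contribute to (5) at least
$$\frac1{N^2}\Big[\Big(1-\sum_{j\in E}T_{lj}\Big)^2+\sum_{j\in E}(j-l)^2T_{lj}^2\Big]\ \ge\ \frac1{N^2\big(1+\sum_{j\in E}(j-l)^{-2}\big)}\ \ge\ \frac1{5N^2}.$$
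The first inequality is Cauchy–Schwarz, and the second uses $1+\pi^2/3<5$. Summing over $l$, and exchanging $E$ and $E'$ if necessary, gives $d^2\ge|E\triangle E'|/(10N^2)$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets. A greedy choice therefore gives at least $e^{N/8}$ subsets with pairwise $|E\triangle E'|\ge N/4$, and hence $d\ge1/\sqrt{40N}$.

Each $M_E$ has nonpositive off-diagonal entries, nonnegative row sums and diagonal entries at most 1. Ground these matrices as in Section 6.1, with $m$ large. The resulting graphs have nonnegative weights and degrees at most 1. Their marked nodes are pairwise separated by at least $1/(7\sqrt N)\ge\epsilon$.

**Part (b).** Let $N=2^J$. We show that there are at most $4^N$ measures such that every finitely supported probability measure $\mu$ on $[0,1]$ is within $d$-distance $4/\sqrt N$ of one of them.

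First split $[0,1]$ into $N$ equal cells, and move each atom to the center of its cell. Use this coupling in (3). Each cell contributes at most $(2N)^{-2}$, so the distance moved is at most $1/(2\sqrt N)$.

Next let $\Lambda$ be the diagonal matrix of the $N$ centers. Assign an angle $\theta_I\in[0,\pi/2]$ to each dyadic interval $I$ of level $j<J$, that is, of length $2^{-j}$. For a cell $I$, let $u_I$ be its coordinate vector. For a longer interval with halves $I^-$ and $I^+$, put
$$u_I=\cos\theta_I\,u_{I^-}+\sin\theta_I\,u_{I^+}.$$
Every probability measure on the centers is the spectral measure of $(\Lambda,u_{[0,1]})$ for some choice of angles.

Suppose only the angles of level $j$ change, each by at most $\eta$. The new vector is the image of the old one under an orthogonal matrix $U$ with one block $U_I$ for each interval $I$ of that level. The block $U_I$ is a rotation by at most $\eta$ in the plane of $u_{I^-}$ and $u_{I^+}$, so it is within $\sqrt2\,\eta$ of the identity in Frobenius norm. The corresponding block of $\Lambda$ is within $2^{-j-1}$ of a scalar in operator norm. Their commutator thus has norm at most $2^{-j}\sqrt2\,\eta$. By (2), the measure moves by at most $\|[U,\Lambda]\|\le\sqrt2\,2^{-j/2}\eta$.

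Now round the angles one level at a time. At level $j$ use $2^{J-j}$ equally spaced values, so that $\eta\le2^{j-J}$. The total error, including the first step, is at most
$$\frac1{2\sqrt N}+\sqrt2\sum_{j<J}2^{j/2-J}\le\frac4{\sqrt N}.$$
The number of outcomes is at most $2^{\sum_{j<J}2^j(J-j)}\le4^N$.

On $[0,2]$ the radius becomes $8/\sqrt N$, since $d$ scales linearly. By Theorem 2, two nodes with the same outcome have $\rho\le16\kappa/\sqrt N<36/\sqrt N$. Taking the least power of two $N\ge(36/\epsilon)^2$ gives $\mathcal N_\rho(\epsilon)\le4^N$.

**Part (c).** For $x\ge0$, let $L_x$ be the Laplacian of a star with $m$ edges of weight $x/(m+1)$. Its center has spectral measure $(\delta_0+m\delta_x)/(m+1)$, and
$$\|L_x-L_y\|^2=(x-y)^2\Big(1+\frac{m-1}{(m+1)^2}\Big).$$
Apply stability and let $m\to\infty$. This shows that $\lambda\mapsto h(\cdot\,;\lambda)$ is 1-Lipschitz on $[0,\infty)$ in the given norm. Integrating against an optimal coupling gives $\rho\le W_1$.

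The distance $W_1$ is the $L^1$ distance between quantile functions. On each of $N$ equal subintervals of $[0,1]$, replace the quantile function by its value at the midpoint, rounded to the nearest multiple of $2/N$. The $L^1$ error is at most $3/N$, and there are at most $\binom{2N}N\le4^N$ outcomes. Taking $N=\lceil7/\epsilon\rceil$ gives $\mathcal N_\rho(\epsilon)\le4^N$. ∎

### D. Proofs of Theorem 4 and Corollary 6

The main step is a version of Supplement B that does not enlarge the space.

**Lemma 7.** *Let $\Lambda$ be diagonal, and let $u,w$ be unit vectors with nonnegative entries. There is an orthogonal matrix $U$ with $Uu=w$ and $\|U\Lambda-\Lambda U\|\le\kappa\,d(\mu_{\Lambda,u},\mu_{\Lambda,w})$.*

*Proof.* Let $X$ attain the minimum in (2), so that $Xu=w$ and $X^\top w=u$. For $0\le s\le\pi/2$ put
$$z_j(s)=\big(u_j^2\cos^2s+w_j^2\sin^2s\big)^{1/2}.$$
Thus $z(0)=u$ and $z(\pi/2)=w$. For $0<s<\pi/2$, define a skew-symmetric matrix by
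$$K_{jl}(s)=\sin s\cos s\;\frac{w_jX_{jl}u_l-w_lX_{lj}u_j}{z_jz_l}.$$
If $u_j=w_j=0$, we take row and column $j$ to be zero. For the remaining indices, the constraints on $X$ give
$$(Kz)_j=\sin s\cos s\;\frac{w_j^2-u_j^2}{z_j}=\dot z_j .$$

Expanding the product shows that
$$z_j^2z_l^2\ge\sin^2s\cos^2s\;\big(w_j^2u_l^2+w_l^2u_j^2\big).$$
By Cauchy–Schwarz, $K_{jl}^2\le X_{jl}^2+X_{lj}^2$. So $K$ is bounded and continuous on $(0,\pi/2)$, and
$$\|[K,\Lambda]\|^2=\sum_{j,l}(\lambda_j-\lambda_l)^2K_{jl}^2\le2\|[X,\Lambda]\|^2=2d^2 .$$

Solve $\dot U=KU$ with $U(0)=I$ on $[0,\pi/2]$. The vector $U^\top z$ has zero derivative, so $U(\pi/2)u=w$. The required bound follows from (8). ∎

**Proof of Theorem 4.** Laplacians on $n$ nodes correspond isometrically to symmetric operators on $\mathbf 1^\perp$, and
$$\mu_{L,i}=\tfrac1n\,\delta_0+\big(1-\tfrac1n\big)\mu_{M,v_i}.$$
Two nodes therefore have the same spectral data exactly when their pairs $(M,v)$ are orthogonally equivalent. Indeed, equality of the data says that corresponding eigenspaces have the same dimension, and that the marked vectors have projections of the same length onto them. Hence
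$$D=\min\big\{\|UM-M'U\|:\ U\text{ orthogonal on }\mathbf 1^\perp,\ Uv_i=v_a\big\}. \tag{9}$$
Every such $U$ is feasible in (2), so $D\ge\bar d$. The Hoffman–Wielandt theorem [9] states that $\|\lambda(M)-\lambda(M')\|\le\|M-M'\|$ for symmetric matrices, and it gives $D\ge\delta$.

For the upper bound, choose sorted eigenbases in which the two pairs become $(\Lambda,u)$ and $(\Lambda',w)$, with $u$ and $w$ nonnegative. Then $\|\Lambda-\Lambda'\|=\delta$. By the triangle inequality and stability,
$$d(\mu_{\Lambda,u},\mu_{\Lambda,w})\le\bar d+\delta .$$
Lemma 7 gives an orthogonal $U$ with $Uu=w$ and
$$\|U\Lambda-\Lambda'U\|\le\kappa(\bar d+\delta)+\delta .$$
Finally, $\|\Psi(L,i)-\Psi(L',a)\|^2=(\bar d^2+\delta^2)/2$ and $2\big(\kappa^2+(\kappa+1)^2\big)<31$. The statement about $\Psi$ follows by Cauchy–Schwarz. ∎

**Proof of Corollary 6.** By stability, each observed node is within $\bar d$-distance $\epsilon$ of its true partner. By the triangle inequality, it is at distance at least $\gamma-\epsilon$ from every other node of $L$. This proves the first claim.

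For the second, let $i\ne j$ attain $\gamma$. Take a minimizer in (9) for these two nodes, and extend it by $\mathbf 1\mapsto\mathbf 1$. By Theorem 4, we obtain an orthogonal $Q$ with
$$Q\mathbf 1=\mathbf 1,\qquad Qe_i=e_j,\qquad \|Q^\top LQ-L\|\le\kappa\gamma .$$
The Laplacians
$$L_1=\tfrac12\big(L+Q^\top LQ\big),\qquad L_2=QL_1Q^\top=\tfrac12\big(QLQ^\top+L\big)$$
are both within $\kappa\gamma/2$ of $L$. Node $i$ of $L_1$ and node $j$ of $L_2$ have the same spectral data, so any rule misidentifies at least one of them. ∎
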